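# Exact Convex Hulls of First-Order Method Trajectories via Longest Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** We convexify, jointly over all iterations, the constraints that define one component of the iterates of a first-order method. Ranjan, Park, Gualandi, Lodi, and Stellato found the convex hull of a single soft-thresholding or saturation step over a box. For $K$ steps, linked by feedback and by a common problem parameter, the corresponding set is a union of up to $3^K$ polytopes. We prove that optimization and separation over its convex hull nevertheless take polynomial time. The result covers proximal gradient methods with any separable convex piecewise affine regularizer and standard step sizes. On a Lasso example, the new hull certifies the exact residual $2^{1-K}$, while the single-step hulls never certify less than $1/8$. The same optimization problem for two components is NP-hard.

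## 1 Introduction

In control and signal processing, one often solves the same convex Quadratic Program (QP) for many values of a parameter, with a fixed budget of iterations. First-order methods suit this setting, provided that their accuracy can be certified in advance. Ranjan et al. [1] compute such certificates by Mixed-Integer Linear Programming (MILP). Their main theorems strengthen the MILP with the convex hull of one component in one iteration.

These hulls treat the iterations separately. A relaxed solution may decompose the parameter in a different way at every iteration, and the resulting error persists even when the algorithm converges.

In this paper, we compute the convex hull of one component over the whole horizon.

### 1.1 The problem

We consider methods of the form
$$
s^k=\Psi_k(W_ks^{k-1}+\beta_kBx+\gamma_k),\qquad k=1,\dots,K, \tag{1}
$$
where $x$ is the parameter, $\beta_k$ is a scalar, and $\Psi_k$ acts elementwise. For example, the iterative shrinkage thresholding algorithm (ISTA) has $W_k=I-\eta_kD^TD$, $B=D^T$, $\beta_k=\eta_k$, and $\gamma_k=0$. Its map $\Psi_k$ is the soft-thresholding operator $\mathcal T_{\lambda\eta_k}$. Given polyhedra $X,S$ and a matrix $H$, the verification problem of [1] is
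$$
\delta_K=\max\{\|H(s^K-s^{K-1})\|_\infty \mid (1),\ x\in X,\ s^0\in S\}. \tag{VP}
$$
As in [1], we assume that finite valid bounds on all variables are available.

Fix a component and call its successive values $w_1,\dots,w_K$. Let $v^k$ collect the other entries of $s^{k-1}$ (all entries if $k=1$) and a coordinate fixed to $1$. Then
$$
\theta_k=\alpha_kw_{k-1}+\beta_k\xi+a_k^Tv^k,\qquad w_k=\psi_k(\theta_k),\qquad \xi=u^Tx,\qquad w_0=0, \tag{2}
$$
where $\alpha_k$ is a diagonal entry of $W_k$ and $u^T$ is a row of $B$. We let $x\in\mathbf R^p$ and $v^1,\dots,v^K\in\mathbf R^n$ range over boxes, with $n,p\ge1$.

Each $\psi_k$ is continuous, nondecreasing, and piecewise affine, with breakpoints $b_{k,0}\le\dots\le b_{k,h}$. Its domain $[b_{k,0},b_{k,h}]$ encodes the bounds on $\theta_k$ and $w_k$. Piece $\nu$ is the interval $[b_{k,\nu-1},b_{k,\nu}]$. A piece that is a single point is given slope $0$.

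For a *pattern* $\sigma\in\{1,\dots,h\}^K$, let $P_\sigma$ be the polytope of all $(x,v,w)$ that satisfy the boxes and (2), with each $\theta_k$ in piece $\sigma_k$. We encode $\sigma$ by the binary vector $\omega(\sigma)$, whose entry $(k,\nu)$, for $1\le\nu<h$, equals $1$ exactly when $\sigma_k>\nu$. Our object is the *trajectory set*
$$
\Phi=\bigcup_\sigma P_\sigma\times\{\omega(\sigma)\}.
$$
For $K=1$, dropping $\omega$ gives the sets of [1, Theorems 2.1–2.3]. For general $K$, all $h^K$ polytopes may be nonempty.

### 1.2 Related works

**Single steps.** Anderson et al. [2] and Tjandraatmadja et al. [3] describe the convex hull of a rectified linear unit (ReLU) over a box, with and without its binary variable. Ranjan et al. [1] treat soft-thresholding and saturation, with linear-time separation, and their cuts are implemented in FOMTools [4]. Anh-Nguyen and Huchette [5] separate ideal formulations for staircase activations. Carrasco and Muñoz [6] give the envelopes for convex and S-shaped activations. Each of these hulls involves one activation.

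**Several steps.** Disjunctive programming [7] represents $\operatorname{conv}(\Phi)$ with one copy of the variables per pattern. To our knowledge, no polynomial-time method was known for unbounded $K$. Multi-neuron relaxations [8, 9] convexify small groups within a layer. Mao, Zhang, and Vechev [10] show that relaxations spanning a bounded number of layers are inexact for general ReLU networks. Proposition 3.2 is a quantitative instance of this phenomenon for ISTA. Verification is NP-hard for ReLU networks [11], including iterated networks of width four [12].

**Lot-sizing and submodularity.** We cut trajectories where the state takes a known value. This is the regeneration idea from lot-sizing [13, 14], which we combine with the greedy rule for continuous knapsacks [15]. Dynamic programming also solves certain nonconvex piecewise affine problems on chains [16]. Two further difficulties arise here. A soft-thresholded iterate can change sign without vanishing, so one regeneration interval contains exponentially many patterns. Moreover, the parameter couples all the intervals. Section 2.4 uses the lattice methods of Topkis [17], Edmonds [18], and Lovász [19], which Han and Gómez [20] applied to problems with indicator variables.

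### 1.3 Our contributions

- We prove that optimization and separation over $\operatorname{conv}(\Phi)$ take time polynomial in $K$ and in the remaining data (Theorem 2.1). The theorem includes the three operators of [1], and its hypothesis holds for standard step sizes.
- When no step has both feedback and a parameter term, we describe the hull explicitly for all nondecreasing piecewise affine $\psi_k$. A sort reduces the $h^K$ patterns to at most $K(h-1)+1$ (Theorem 2.2).
- We bound the error of the resulting relaxation of (VP), and show that it can be exponentially tighter than the relaxation by single-step hulls (Propositions 3.1 and 3.2).
- We show that optimization is NP-hard for two components over all iterations, and for all components in one iteration (Proposition 3.3).

## 2 Convex hull formulations

### 2.1 Staircase steps

Following [5], we call $\psi_k$ a *staircase* if all its slopes are $0$ or $1$. The proximal operator of any univariate convex piecewise affine function, possibly restricted to an interval, is a staircase. This includes ReLU, soft-thresholding, and saturation.

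Define $A_{l,k}=\alpha_{l+1}\cdots\alpha_k$, with $A_{k,k}=1$, and the *gains*
$$
\kappa_{j,k}=\sum_{l=j+1}^kA_{l,k}\beta_l,\qquad 0\le j<k\le K.
$$
Our main theorem requires one of the following conditions.

- **(A1)** For each $k$, the gains $\kappa_{0,k},\dots,\kappa_{k-1,k}$ are all nonnegative or all nonpositive.
- **(A2)** Each $\psi_k$ has at most one piece of slope $1$.

**Stationary methods.** If $\alpha_k\equiv\alpha\ge-1$ and $\beta_k\equiv\beta$, then $\kappa_{j,k}=\beta(1+\alpha+\dots+\alpha^{k-j-1})$, and (A1) holds. In particular, it holds for every stationary method (1) with $\|W\|_2\le1$.

**Proximal gradient.** For a QP with Hessian $P$ and step sizes $\eta_k>0$, component $i$ has $\alpha_k=1-\eta_kP_{ii}$ and $\beta_k=\eta_k$. If $P_{ii}=0$, all gains are positive. Otherwise the sum telescopes to $\kappa_{j,k}=(1-A_{j,k})/P_{ii}$. Thus (A1) holds for every schedule with $\eta_k\le2/\lambda_{\max}(P)$.

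**Projections.** ReLU and saturation satisfy (A2) for arbitrary step sizes.

### 2.2 Runs and greedy paths

In Sections 2.2 and 2.3, all $\psi_k$ are staircases. We fix a linear function
$$
L=c_0^Tx+\sum_{k=1}^K\left(c_k^Tv^k+f_kw_k+g_k^T\omega_k\right).
$$

**Runs.** Step $k$ is *pinned* if $\theta_k$ is one of $b_{k,0},\dots,b_{k,h}$. It is *flat* if $\theta_k$ is interior to a piece of slope $0$, and *free* if $\theta_k$ is interior to a piece of slope $1$. Let
$$
Z_0=\{0\},\qquad Z_k=\{\psi_k(b_{k,\nu})\mid 0\le\nu\le h\}.
$$
If step $k$ is not free, then $w_k\in Z_k$.

Take $j<k$, a value $z\in Z_j$, a scalar $\xi$, and inputs $y=(v^{j+1},\dots,v^k)$ in their box. Apply (2) starting from $w_j=z$. We say that $(z,\xi,y)$ generates a *run* on $(j,k]$ if steps $j+1,\dots,k-1$ are free and step $k$ is pinned or flat. When $k=K$, the last step may also be free. We call a run pinned, flat, or free according to its last step. Cutting after each step that is not free splits any point of $\Phi$ into runs.

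Under a small change $(\delta\xi,\delta y)$, the free steps of a run remain free, so
$$
\delta\theta_m=\kappa_{j,m}\,\delta\xi+d_m^T\delta y,\qquad j<m\le k. \tag{3}
$$
Here block $l$ of $d_m$ is $A_{l,m}a_l$ for $l\le m$, and zero for $l>m$. To the interval $(j,k]$ we associate
$$
d=d_k,\qquad r=(c_{j+1},\dots,c_k)+\sum_{m=j+1}^{k-1}f_md_m. \tag{4}
$$
These vectors do not depend on the pattern of the run, because every free step has slope $1$.

**Greedy paths.** Given a box $Y\subset\mathbf R^N$ and vectors $r,d$, let $y(t)$ be the lexicographically largest maximizer of $r^Ty$ over $\{y\in Y\mid d^Ty=t\}$. Write $\Gamma(r,d)$ for the set of these points as $t$ ranges over $d^TY$.

The exchange argument for continuous knapsacks, applied to the lexicographic objective $(r^Ty,y)$, describes this set. A coordinate with $d_i=0$ stays at its upper bound if $r_i\ge0$, and at its lower bound otherwise. The other coordinates start at the bounds minimizing $d_iy_i$ and move to the opposite bounds one at a time. They do so in decreasing lexicographic order of the distinct vectors $(r_i,e_i)/d_i$, where $e_i$ is a unit vector.

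Thus $\Gamma(r,d)$ is a path along edges of $Y$. It passes through at most $N+1$ vertices, which we call *corners*. Any other point of the path has a coordinate with $d_i\ne0$ strictly between its bounds. The path $\Gamma(r,0)$ is a single corner.

For each interval, we build the path for (4) and tabulate the scalars $a_l^Tv^l$ and $c_l^Tv^l$ at its corners. This takes $O(nK^2\log(n+p))$ operations per interval. Given an edge and a position on it, we can then evaluate (2) in $O(Kh)$ operations.

The next lemma removes the need to enumerate patterns within a run.

**Lemma 2.1 (Unique completion of a pinned run).** *Fix $j<k$, $z\in Z_j$, and a breakpoint $b$ of $\psi_k$.*

*(a) For each $\xi$, at most one $y\in\Gamma(r,d)$ generates a run with $\theta_k=b$.*

*(b) Assume (A1) or (A2), and $\kappa_{j,k}\neq0$. For each corner $y$, at most one $\xi$ generates a run with $\theta_k=b$.*

*In both cases, we can find the solution, or show that there is none, in $O(K^2h\log(n+p))$ operations.*

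*Proof.* Extend each $\psi_l$ continuously to $\mathbf R$ with slope $0$. Then $\theta_{j+1},\dots,\theta_k$ are continuous piecewise affine functions of $(\xi,y)$.

For (a), consider an edge on which a coordinate of $v^l$ moves. Since $t=d^Ty$, the chain rule shows that the slope of $\theta_k$ in $t$ is the product of the active slopes of $\psi_l,\dots,\psi_{k-1}$. It is therefore $0$ or $1$. Hence $\theta_k$ is nondecreasing along the whole path, and $\{t\mid\theta_k=b\}$ is an interval. Near a value of $t$ that generates a run, the slope is $1$. Such a solution is isolated, so it is the only solution.

For (b), first assume (A1). Consider an interval of values of $\xi$ on which every step stays in one piece. There the slope of $\theta_m$ is $\kappa_{j',m}$, where $j'$ is the last index in $(j,m)$ whose piece has slope $0$, or $j'=j$ if there is none. Thus every $\theta_m$ is monotone in $\xi$. Near a run, $\theta_k$ has slope $\kappa_{j,k}\ne0$, and uniqueness follows as in (a).

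Under (A2), the pieces of the free steps are known. On runs, $\theta_k$ is then one fixed affine function of $\xi$ with nonzero slope, and we solve for $\xi$ directly.

For the running time, suppose that every $\theta_m$ is monotone in a scalar unknown. Composing with $\psi_m$ then adds at most $h+1$ kinks. We can therefore build all these functions, each with $O(Kh)$ pieces, and solve $\theta_k=b$ in $O(K^2h)$ operations. This handles (b) under (A1).

For (a), binary search over the corners finds an edge containing a solution, if one exists, with $O(\log(nK+1))$ evaluations. On that edge only one input moves. Every $\theta_m$ is then a composition of monotone scalar maps, and the same construction applies. In all cases, we finish by checking whether the solution generates a run. ∎

### 2.3 Longest path formulation

**Candidate parameters.** Let $x(\xi)$ be the point with $u^Tx=\xi$ on the greedy path $\Gamma(c_0,u)$ of the parameter box. Let $\Xi$ consist of

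- the values $u^Tx$ at the corners of $\Gamma(c_0,u)$;
- the solutions in Lemma 2.1(b), over all $j<k$ with $\kappa_{j,k}\ne0$, all $z$ and $b$, and all corners $y$.

We discard values outside the range of $u^Tx$. Then $|\Xi|=O(p+nK^3h^2)$.

**Graph of runs.** For $\xi\in\Xi$, define an acyclic graph $G_\xi$. Its nodes are a sink and the pairs $(j,z)$ with $0\le j<K$ and $z\in Z_j$. The source is $(0,0)$. For each node $(j,z)$ and each $k>j$, we try the following inputs $y$:

- the solution in Lemma 2.1(a), for each breakpoint $b$ of $\psi_k$;
- the point $\Gamma(r,0)$;
- if $k=K$, the point $\Gamma(r+f_Kd,0)$.

Whenever $(z,\xi,y)$ generates a run, we add an arc from $(j,z)$ to $(k,w_k)$, or to the sink if $k=K$. Its length is
$$
\sum_{l=j+1}^k\left(c_l^Tv^l+f_lw_l+g_l^T\omega_l\right),
$$
where $\omega_l$ encodes a piece containing $\theta_l$, chosen to maximize $g_l^T\omega_l$. Let $\operatorname{len}(G_\xi)$ be the length of a longest source–sink path, or $-\infty$ if there is none. Finally, set
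$$
\Lambda(L)=\max_{\xi\in\Xi}\ \left\{c_0^Tx(\xi)+\operatorname{len}(G_\xi)\right\}.
$$

**Theorem 2.1 (Convex hull of a staircase trajectory).** *Let all $\psi_k$ be staircases, and assume (A1) or (A2). Then $\max_\Phi L=\Lambda(L)$ for every linear function $L$, and hence*
$$
\operatorname{conv}(\Phi)=\{(x,v,w,\omega)\mid L(x,v,w,\omega)\le\Lambda(L)\ \text{ for all } L\}.
$$
*We can find a maximizer, or show that $\Phi$ is empty, with*
$$
O\big((n+p)\log(n+p)\,K^7h^5\big)
$$
*arithmetic operations and comparisons. For rational data, the separation problems for $\operatorname{conv}(\Phi)$ and for its projection onto $(x,v,w)$ are solvable in polynomial time.*

*Proof.* The runs along a source–sink path of $G_\xi$, together with $x(\xi)$, form a point of $\Phi$. Its objective value is $c_0^Tx(\xi)$ plus the length of the path. Thus $\Lambda(L)\le\max_\Phi L$.

For the reverse inequality, assume that $\Phi$ is nonempty. By compactness, we can choose a maximizer of $L$ with lexicographically largest $(x,v)$. We split it into runs and show that it comes from one of our paths.

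*Feasible perturbations.* Call a direction $(\delta x,\delta v)$ *admissible* if
$$
\kappa_{j,k}\,u^T\delta x+d^T\delta y=0\qquad\text{for every pinned run on }(j,k]. \tag{5}
$$
Move by $\varepsilon$ times such a direction, with $|\varepsilon|$ small, and consider the runs in order. If the initial value of a run is unchanged, then (3) applies. A pinned last step keeps $\theta_k$ by (5), and a flat last step keeps $w_k$. In both cases, the initial value of the next run is unchanged.

It follows that every step stays in its piece. We can keep $\omega$, and then $L$ is affine in $\varepsilon$. The perturbed point lies in $\Phi$ whenever it respects the boxes.

*The inputs are greedy.* Consider a pinned run with inputs $y$. Let $y'$ be the point of $\Gamma(r,d)$ with $d^Ty'=d^Ty$. The direction $\delta y=y'-y$, with all other entries zero, is admissible and respects the boxes for $0\le\varepsilon\le1$. By (3) and (4), it changes $L$ at rate $r^T\delta y$.

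If $y\ne y'$, then $(r^T\delta y,\delta y)$ is lexicographically positive, which contradicts our choice of maximizer. Hence $y\in\Gamma(r,d)$. By Lemma 2.1(a), $y$ is the input that we try for this run's breakpoint.

For a flat or free run, (5) places no condition on $\delta y$. The rates are $r^T\delta y$ and $(r+f_Kd)^T\delta y$, respectively. The same argument shows that $y$ is the point $\Gamma(r,0)$ or $\Gamma(r+f_Kd,0)$. Applying it to directions with $u^T\delta x=0$ and $\delta v=0$ gives $x=x(\xi)$.

*The parameter is a candidate.* Suppose that $\xi\notin\Xi$. Then $x$ is not a corner, so some $x_i$ with $u_i\ne0$ lies strictly between its bounds. By Lemma 2.1(b), no pinned run with $\kappa_{j,k}\ne0$ has its inputs at a corner. Each such run therefore has a coordinate $i'$, with a nonzero entry in $d$, strictly between its bounds.

Take $\delta x=e_i$. In each of these runs, choose the multiple $\delta y$ of $e_{i'}$ that satisfies (5), and set $\delta y=0$ in all other runs. These choices are compatible because different runs have disjoint inputs. The direction is admissible and respects the boxes for small $\varepsilon$ of both signs.

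By optimality, $L$ is constant along this direction. But $\varepsilon>0$ increases $(x,v)$ lexicographically, a contradiction.

Thus $\xi\in\Xi$, and the runs of the maximizer form a source–sink path in $G_\xi$. This proves $\max_\Phi L\le\Lambda(L)$.

*Running time.* Each graph requires $O(K^2h^2)$ trials, each costing $O(K^2h\log(n+p))$ operations. A longest path takes time linear in the size of the graph. Multiplying by $|\Xi|$ gives the stated bound, which also covers the construction of the greedy paths and of $\Xi$.

Each computed value of $\xi$ is a corner value or solves a scalar linear equation obtained by composing at most $K$ affine maps. The same holds for each value of $t$ at a given $\xi$, and for the kinks in Lemma 2.1. All numbers therefore have polynomial encoding length.

*Separation.* Every vertex of $\operatorname{conv}(\Phi)$ comes from a vertex of some $P_\sigma$, so it has polynomial encoding length. For rational polytopes with such a bound, each of linear optimization and separation is solvable in polynomial time given an oracle for the other [21, Theorem 6.4.9]. This gives separation for $\operatorname{conv}(\Phi)$. Taking all $g_k=0$ gives it for the projection. ∎

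### 2.4 Chain formulation

We now allow arbitrary nonnegative slopes, and assume that $\alpha_k\beta_k=0$ for every $k$. Since $w_0=0$, we may set $\alpha_1=0$, so the assumption always holds for $K=1$.

We may also assume $\alpha_k,\beta_k\ge0$. Indeed, replacing $(\theta_k,w_k,\psi_k)$ by $(-\theta_k,-w_k,-\psi_k(-\,\cdot))$ negates $\alpha_k,\beta_k,a_k,\alpha_{k+1}$ and reverses the order of the pieces. We apply this reflection as needed for $k=1,\dots,K$.

Call a real vector $\omega$ *ordered* if $1\ge\omega_{k,1}\ge\dots\ge\omega_{k,h-1}\ge0$ for all $k$. For $t\in(0,1]$, define the pattern
$$
\sigma(t)_k=1+|\{\nu\mid\omega_{k,\nu}\ge t\}|.
$$
Let $\mu_\sigma(\omega)$ be the length of $\{t\mid\sigma(t)=\sigma\}$. At most $K(h-1)+1$ of these weights are positive, and sorting $\omega$ finds them. Let $\mathcal L$ be the set of patterns with $P_\sigma\neq\emptyset$, ordered componentwise, and let $F_c(\sigma)=\max_{P_\sigma}c^T(x,v,w)$.

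**Theorem 2.2 (Convex hull by chains of patterns).** *Suppose that $\alpha_k,\beta_k\ge0$ and $\alpha_k\beta_k=0$ for all $k$. Then*
$$
\operatorname{conv}(\Phi)=\Big\{(x,v,w,\omega)\ \Big|\ \omega\text{ is ordered},\ \ (x,v,w)\in\sum_{\sigma:\ \mu_\sigma(\omega)>0}\mu_\sigma(\omega)P_\sigma\Big\}. \tag{6}
$$
*Equivalently, the hull is defined by $\omega\in\operatorname{conv}\{\omega(\sigma)\mid\sigma\in\mathcal L\}$ and the inequalities*
$$
c^T(x,v,w)\le F_c(\sigma^0)+\sum_{m=1}^M\big(F_c(\sigma^m)-F_c(\sigma^{m-1})\big)\,\omega_{i_m} \tag{7}
$$
*for all $c$ and all maximal chains $\sigma^0<\dots<\sigma^M$ of $\mathcal L$. Here $i_m$ is any entry in which $\omega(\sigma^m)$ and $\omega(\sigma^{m-1})$ differ.*

*Proof.* Write $\vee$ and $\wedge$ for the componentwise maximum and minimum. We first show that
$$
P_\sigma+P_{\sigma'}\subseteq P_{\sigma\vee\sigma'}+P_{\sigma\wedge\sigma'}. \tag{8}
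$$
Take $(x,v,w)\in P_\sigma$ and $(x',v',w')\in P_{\sigma'}$, with $\xi\ge\xi'$ by symmetry. Set $x^+=x$, $x^-=x'$, $\theta^+=\theta\vee\theta'$, and $\theta^-=\theta\wedge\theta'$. These arguments have patterns $\sigma\vee\sigma'$ and $\sigma\wedge\sigma'$. By monotonicity, their outputs are $w^+=w\vee w'$ and $w^-=w\wedge w'$.

Let $q_k=\alpha_kw_{k-1}+\beta_k\xi$, and define $q_k'$ and $q_k^\pm$ likewise. Our hypothesis gives $q^+=q\vee q'$ and $q^-=q\wedge q'$. Hence $\theta_k^+-q_k^+$ lies between $\theta_k-q_k=a_k^Tv^k$ and $\theta_k'-q_k'=a_k^Tv'^k$.

Choose $v^{k,+}$ on the segment from $v^k$ to $v'^k$ with $a_k^Tv^{k,+}=\theta_k^+-q_k^+$. Then $v^{k,-}=v^k+v'^k-v^{k,+}$ lies on the same segment and satisfies $a_k^Tv^{k,-}=\theta_k^--q_k^-$. Both new points are feasible, and their sum equals that of the old points. This proves (8). In particular, $\mathcal L$ is a lattice and $F_c$ is supermodular on it.

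To prove (6), take a point of $\operatorname{conv}(\Phi)$. The probability vectors $\mu$ on $\mathcal L$ for which it lies in $\sum_\sigma\mu_\sigma(P_\sigma\times\{\omega(\sigma)\})$ form a nonempty compact set. Choose one that maximizes $\sum_\sigma\mu_\sigma(\mathbf 1^T\sigma)^2$.

Suppose that two incomparable patterns have positive weight. Move an equal amount of weight from them to their join and meet. By (8) and the identity $\omega(\sigma)+\omega(\sigma')=\omega(\sigma\vee\sigma')+\omega(\sigma\wedge\sigma')$, we still represent the same point. The maximized sum strictly increases, a contradiction.

The support of $\mu$ is therefore a chain. Its binary vectors are nested, so thresholding their average $\omega$ recovers them, and $\mu=\mu(\omega)$. This gives one inclusion in (6). The other follows from $\sum_\sigma\mu_\sigma(\omega)\omega(\sigma)=\omega$ for ordered $\omega$.

For validity of (7), take $\sigma\in\mathcal L$ and put $\tau^m=\sigma\wedge\sigma^m$. Then $\tau^0=\sigma^0$ and $\tau^M=\sigma$. By maximality of the chain, $\tau^m\vee\sigma^{m-1}$ equals $\sigma^m$ if $\omega(\sigma)_{i_m}=1$, and equals $\sigma^{m-1}$ otherwise. In the first case, supermodularity gives
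$$
F_c(\tau^m)-F_c(\tau^{m-1})\le F_c(\sigma^m)-F_c(\sigma^{m-1}).
$$
In the second case, $\tau^m=\tau^{m-1}$. Summing over $m$ proves (7).

For sufficiency, let $\omega\in\operatorname{conv}\{\omega(\sigma)\mid\sigma\in\mathcal L\}$. By (6), the patterns $\sigma(t)$ form a chain in $\mathcal L$. Extend it to a maximal chain. The right-hand side of (7) then equals $\sum_\sigma\mu_\sigma(\omega)F_c(\sigma)$, the support function of the sum in (6). If (7) holds for all $c$, the point $(x,v,w)$ belongs to that sum. ∎

*Remark 2.1.* By (6), testing membership takes one sort and one linear program with $O(Kh(p+nK))$ variables.

This case covers several updates in the experiments of [1]. The primal update in the network flow example has $\alpha_k=1$ and $\beta_k=0$. The same holds for the $v$-update in the control example with constant bounds, where $\psi_k$ is the identity minus a saturation. For accelerated ISTA, treating the extrapolated point as the box input $v^k$ gives $\alpha_k=0$ and retains the shared parameter.

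## 3 Strength and limits of the relaxation

### 3.1 Residual bounds

The *trajectory relaxation* of (VP) replaces (1) by the constraints $\operatorname{conv}(\Phi)$ of all components. It implies every single-step hull inequality for the same bounds. Under the hypotheses of Theorem 2.1, we can solve it in polynomial time by maximizing two linear functions for each row of $H$. Its error is controlled by the coupling between different components.

**Proposition 3.1.** *Let all steps be staircases, $K\ge2$, and $H=I$. Let $X$ and $S$ be the boxes for $x$ and $s^0$. Suppose that, for all $i$ and $k$,*
$$
|(W_k)_{ii}|\le\alpha<1,\qquad \sum_{j\ne i}|(W_k)_{ij}|\,(\bar s^{k-1}_j-\underline s^{k-1}_j)\le\rho,
$$
*where $\underline s^k,\bar s^k$ are the iterate bounds. Then the trajectory relaxation has value at most $\delta_K+2\rho/(1-\alpha)$.*

*Proof.* By convexity, it suffices to bound $|w_K-w_{K-1}|$ on the set $\Phi$ of each component $i$. Compare a point of $\Phi$ with the true iterates for the same $x$ and $s^0$. Staircases are $1$-Lipschitz, so $\Delta_k=|w_k-s_i^k|$ satisfies $\Delta_1=0$ and $\Delta_k\le\alpha\Delta_{k-1}+\rho$. Hence $\Delta_k\le\rho/(1-\alpha)$, and the triangle inequality gives the claim. ∎

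No such bound holds for hulls of a fixed number of iterations. In the *$m$-step relaxation*, each window $(x,s^j,\dots,s^{j+m})$ must lie in the convex hull of the $m$-step trajectories with $x\in X$ and with all iterates in their tightest valid boxes. For scalar iterates and $m=1$, this is the relaxation by the hulls of [1] with perfect bound tightening.

**Proposition 3.2.** *Apply ISTA with step size $1/2$ to $(1/2)(z-2x)^2+2|z|$, that is,*
$$
s^k=\mathcal T_1(s^{k-1}/2+x),\qquad s^0=0,\qquad x\in[-2,2],
$$
*and take $H=1$. The trajectory relaxation has value $\delta_K=2^{1-K}$. For every $K>m\ge1$, the $m$-step relaxation has value at least $2^{-m-2}$.*

*Proof.* Induction gives $s^k=(2-2^{1-k})\mathcal T_1(x)$, so $\delta_K=2^{1-K}$. With a single component, $\Phi$ consists of the true trajectories, and its hull gives the same value.

For $k\ge1$, the tightest box for $s^k$ contains $[-1,1]$. Let $\tau(\varepsilon)$ be the last window generated from $s^{K-m}=1$ and $x=1-\varepsilon$, where $0\le\varepsilon\le1$. Its entries are
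$$
s^{K-m+l}=2^{-l}\max\{0,\,1-\varepsilon/\varepsilon_l\},\qquad \varepsilon_l=\frac1{2^{l+1}-2},\qquad l=1,\dots,m.
$$
We have $2\varepsilon_m\le1$, and $2\varepsilon_m\le\varepsilon_l$ for $l<m$. Thus all entries of $\tau$ except the last are affine on $[0,2\varepsilon_m]$. Since $\mathcal T_1$ is odd, $-\tau(\varepsilon)$ is also a trajectory. The hull of the last window therefore contains
$$
\tfrac14\tau(0)+\tfrac14\tau(2\varepsilon_m)+\tfrac12\big(-\tau(\varepsilon_m)\big)=(0,\dots,0,2^{-m-2}).
$$
Every earlier window admits the zero trajectory. Hence the point with $x=0$, $s^0=\dots=s^{K-1}=0$, and $s^K=2^{-m-2}$ is feasible. ∎

On this example, the trajectory hull improves the single-step bound by a factor of at least $2^{K-4}$.

### 3.2 Larger blocks

We can ask for the joint hull of several components, with the remaining components ranging over boxes and all bounds given as input. For a fixed number of both components and iterations, disjunctive programming [7] has polynomial size. The next result shows why Theorem 2.1 is restricted to one component.

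**Proposition 3.3.** *For each of ReLU, soft-thresholding, and saturation, linear optimization is NP-hard over the joint hull of (a) two components over $K$ iterations, and (b) all components in one iteration. This holds for stationary methods with symmetric $W$ and $\|W\|_2\le3/4$.*

*Proof.* We use $s^k=\operatorname{ReLU}(Ws^{k-1})$ and reduce from Partition and Max-Cut [22].

For (a), let $m_1,\dots,m_K$ be positive integers with sum $M$, and take
$$
W=\frac14\begin{bmatrix}0&0&1\\0&2&1\\1&1&0\end{bmatrix}.
$$
We impose the updates of components $1$ and $2$, with $s_1^0=0$ and $s_2^0=M$. Bound component $3$ so that $t_k=2^{k-2}s_3^{k-1}$ ranges over $[-m_k,m_k]$. Then
$$
2^ks_1^k=\max\{t_k,0\},\qquad 2^ks_2^k=M+t_1+\dots+t_k.
$$
Add the bound $s_2^K\le2^{-K}M$, which is equivalent to $\sum_kt_k\le0$. Choose all other bounds to be redundant. The linear function
$$
\sum_k2^{k+1}s_1^k=\sum_k|t_k|+\sum_kt_k
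$$
is at most $M$. It attains $M$ exactly when some choice $t_k=\pm m_k$ sums to zero.

For (b), let $E$ be the oriented edge–node incidence matrix of a simple graph on $N\ge2$ nodes. Take
$$
W=\frac1{2N}\begin{bmatrix}0&E^T\\E&0\end{bmatrix},\qquad s^0=(y,0),\qquad y\in[0,1]^N.
$$
Then $4N\,\mathbf 1^Ts^1-\mathbf 1^TEy=\|Ey\|_1$. This convex function is maximized at a binary vector, so its maximum is the size of a maximum cut.

In both cases, the absolute row sums of the symmetric matrix $W$ give the norm bound. Finally, saturation to $[0,c]$ equals ReLU for $\theta\le c$, and $\mathcal T_\lambda(\theta+\lambda)=\operatorname{ReLU}(\theta)$ for $\theta\ge-2\lambda$. Large enough $c$ and $\lambda$ transfer both reductions to these operators. ∎

By [21, Theorem 6.4.9], neither joint hull has a polynomial-time separation algorithm unless P = NP.

## 4 Conclusion

We extended exact convexification of soft-thresholding, saturation, and other staircase steps from one iteration to the whole trajectory of a component, while retaining polynomial-time separation. The resulting residual bounds can be exponentially tighter, and the extension to two components is NP-hard.

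Our results are theoretical. The exponent of $K$ is large, general separation uses the ellipsoid method, and we do not list the facets in closed form. For $K=1$, the linear-time routine of [1] remains preferable. We leave open whether Theorem 2.1 extends to arbitrary nonnegative slopes, and whether polynomial time is possible without (A1) and (A2).
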